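\documentclass[12pt,a4paper]{article}
\usepackage[margin=2cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{Proposition}{Proposition}
\newtheorem{Theorem}{Theorem}
\newtheorem{Lem}{Lemma}
\newtheorem*{ThmA}{Theorem A}
\newcommand{\E}{\mathbb E}
\newcommand{\KL}{\mathrm{KL}}
\newcommand{\cE}{\mathcal E}
\newcommand{\nh}{{n+\frac12}}
\newcommand{\step}[1]{\par\smallskip\noindent\underline{#1}: }
\renewenvironment{proof}{\par\noindent\textbf{Proof:} }{\qed\par\medskip}

\begin{document}

\title{Mean field games with quadratic Hamiltonian and Lipschitz coupling: sharp rates for Gu\'eant's monotone scheme}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
For mean field games with quadratic Hamiltonian and a bounded nonincreasing local coupling $f$, Gu\'eant constructed a solution as the limit of two monotone sequences, without a rate. We assume in addition that $f(x,\eta)-f(x,\xi)\le\lambda(1-\eta/\xi)$ for $0\le\eta<\xi$. We prove that the sequences converge uniformly at the rate $(\sin^2\theta)^n$, where $\theta\tan\theta=\lambda T/\sigma^2$, and that this rate is optimal in this class for every $\lambda$, horizon $T$ and volatility $\sigma$. In integral norms the bounds are explicit and independent of the dimension. For bounded data and $C^1$ strongly decreasing couplings, we identify the asymptotic rate of each individual game and bound it on both sides. For smooth compatible data in dimension one, the associated finite difference scheme has error $O((\sin^2\theta)^n+\Delta t+\Delta x)$.
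\end{abstract}

\section*{Introduction}

The theory of mean field games, due to Lasry and Lions \cite{LL} and to Huang, Malham\'e and Caines \cite{HMC}, describes an equilibrium of a large population by a value function $u$ and a density $m$. When the Hamiltonian is quadratic, these solve
\[
\partial_tu+\frac{\sigma^2}2\Delta u+\frac12|\nabla u|^2=-f(x,m),\qquad
\partial_tm+\nabla\cdot(m\nabla u)=\frac{\sigma^2}2\Delta m
\]
on $(0,T)\times\Omega$. We take $\Omega=(0,1)^d$, with Neumann conditions, $u(T)=u_T$ and $m(0)=m_0$.

In the variables $\phi=e^{u/\sigma^2}$ and $\psi=me^{-u/\sigma^2}$ of \cite{GLL}, both equations become semilinear heat equations. Gu\'eant \cite{G} proposed to solve them in turn, starting from $\psi^0=0$:
\begin{align}
\partial_t\phi^\nh+\frac{\sigma^2}2\Delta\phi^\nh&=-\frac1{\sigma^2}f(x,\phi^\nh\psi^n)\,\phi^\nh,
&\phi^\nh(T)&=e^{u_T/\sigma^2},\label{back}\\
\partial_t\psi^{n+1}-\frac{\sigma^2}2\Delta\psi^{n+1}&=\frac1{\sigma^2}f(x,\phi^\nh\psi^{n+1})\,\psi^{n+1},
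&\psi^{n+1}(0)&=\frac{m_0}{\phi^\nh(0)}.\label{forw}
\end{align}
His main theorem assumes that $f$ is bounded, and continuous and nonincreasing in the density. It states that the two sequences are monotone and converge, almost everywhere and in $L^2$, to a solution. It gives no rate. For the finite difference version, convergence is proved when the mesh tends to zero first and $n$ tends to infinity afterwards. The experiments of \cite{G} suggest first order accuracy and show a slowdown for small $\sigma$.

We determine the speed of this scheme. Our main additional hypothesis is that, for some $\lambda>0$,
\begin{equation}\tag{$H_\lambda$}
f(x,\eta)-f(x,\xi)\le\lambda\Big(1-\frac\eta\xi\Big)\qquad(x\in\Omega,\ 0\le\eta<\xi).
\end{equation}
For bounded $f$, such a $\lambda$ exists exactly when $f$ is Lipschitz in $\log\xi$, uniformly in $x$. For $L>0$ define
\[
\rho(L)=\sin^2\theta,\qquad\text{where }\theta\in(0,\tfrac\pi2)\text{ solves }\theta\tan\theta=L .
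\]
Put $u^\nh=\sigma^2\log\phi^\nh$, $m^{n+1}=\phi^\nh\psi^{n+1}$ and $\rho=\rho(\lambda T/\sigma^2)$. Within the framework of \cite{G}, we prove the following.

\begin{itemize}
\item Under $(H_\lambda)$, $u^\nh-u$ and $m^{n+1}/m-1$ are uniformly $O(\rho^n)$. In integral norms the constants are explicit. For instance, for all $n$ and $t$,
\[
0\le\int_\Omega(u^\nh-u)(t)\,m(t)\,dx\le\tfrac32\lambda T\rho^n
\]
(Theorem \ref{main}). For every $\lambda,T,\sigma,d$ there is a game satisfying $(H_\lambda)$ in which this integral at $t=0$ is at least $\sigma^2\rho^{n+1}$ (Theorem \ref{sharp}).
\item Let $m_0$ be bounded, and let $f$ be $C^1$ in $\xi$, uniformly in $x$, with $\partial_\xi f\le-\kappa<0$ on the range of the densities. Then $\|u^\nh-u\|_\infty^{1/n}$ has a limit. It lies between $\rho(\kappa T/\sigma^2)$ and $\rho(\lambda_*T/\sigma^2)$, where $\lambda_*=\|m\,\partial_\xi f(x,m)\|_\infty$ (Theorem \ref{exact}).
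\item Under $(H_\lambda)$, for $d=1$ and data that remain smooth after reflection, the finite difference scheme of \cite{G} has error $O(\rho^n+\Delta t+\Delta x)$, with no relation imposed between $n$, $\Delta t$ and $\Delta x$ (Theorem \ref{disc}).
\end{itemize}

From $\tan(\theta/2)\le2\theta/\pi$ and $\cos\theta=\theta\sin\theta/L$ one gets
\[
\rho(L)\le L,\qquad \Big(1+\frac{2L}\pi\Big)^{-2}\le1-\rho(L)\le\Big(\frac{2L}{\pi}\Big)^{-2}.
\]
Thus $(1+2\lambda T/(\pi\sigma^2))^2$ iterations always divide the error bound by $e$. In the setting of Theorem \ref{exact}, every game asymptotically needs a number of iterations of order at least $(\kappa T/\sigma^2)^2$ for the same gain. We also treat a class of unbounded couplings (Proposition \ref{unb}) and weaker moduli of continuity (Proposition \ref{modulus}), for which geometric convergence can fail (Theorem \ref{sharp}).

We know of no earlier rate for \eqref{back}--\eqref{forw}. Rates are available for other algorithms. These include policy iteration under a smallness condition \cite{CT}, and the conditional gradient method for nonlocal couplings \cite{LP} and, with smooth data, for local ones \cite{NS1}. Discretizations of fictitious play and of the conditional gradient method in Hopf--Cole variables are studied in \cite{I,NS2}. We do not claim that Gu\'eant's scheme is faster than these methods.

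Our proof uses the entropic formulation of the game on path space, for which we refer to Benamou, Carlier, Di Marino and Nenna \cite{BCDN}. They solve a time-discrete problem by a Sinkhorn algorithm and note its resemblance to Gu\'eant's method. On finite spaces, related dual ascent methods converge $R$-linearly under suitable hypotheses \cite{RHCK}. Comparing a dual gap with its decrease over one sweep is a standard strategy (see \cite{C} for Sinkhorn's algorithm), and a quadratic slowdown of cyclic coordinate descent was found in \cite{SY}. The new point in Theorem \ref{main} is that the Hellinger distance reduces each nonlinear half-step, with no loss in the constant, to a Poincar\'e inequality in the time variable.

Section 1 gives the framework and represents the iterates by measures on paths. Section 2 studies one iteration. Section 3 proves the global rate, and Section 4 finds the asymptotic rate of a given game. Section 5 deals with the numerical scheme. Section 6 contains the examples showing optimality.

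\section{From the scheme to measures on paths}

The following hypotheses, which are those of \cite{G}, are in force unless stated otherwise:
\begin{itemize}
\item $u_T\in L^\infty(\Omega)$, and $m_0\in L^2(\Omega)$ is a probability density;
\item $f:\Omega\times[0,\infty)\to(-\infty,0]$ is bounded, measurable in $x$, and continuous and nonincreasing in $\xi$.
\end{itemize}
We write $\iint$ for integration over $(0,T)\times\Omega$, we often omit $x$, and we set
\[
\nu=\frac{\sigma^2}2,\quad V=-\frac f{\sigma^2},\quad M=\|V\|_\infty,\quad
\phi_T=e^{u_T/\sigma^2},\quad N=\|\phi_T\|_\infty,\quad
\epsilon=e^{-\|u_T\|_\infty/\sigma^2-MT}.
\]
Let $\mathcal P\subset C([0,T];L^2)$ be the space of functions in $L^2(0,T;H^1)$ with time derivative in $L^2(0,T;(H^1)')$.

\begin{ThmA}[{\cite[Propositions 2--5 and Theorem 1]{G}}]
For any nonnegative $\psi^n\in\mathcal P$, \eqref{back} has a unique weak solution $\Phi(\psi^n)\in\mathcal P$, and it is at least $\epsilon$. For any $\phi^\nh\in\mathcal P$ with a positive lower bound, \eqref{forw} has a unique weak solution $\Psi(\phi^\nh)\in\mathcal P$, and it is nonnegative. The maps $\Phi$ and $\Psi$ reverse order. Starting from $\psi^0=0$, one has $\phi^\nh\downarrow\phi$ and $\psi^n\uparrow\psi$ almost everywhere and in $L^2$, where $\phi=\Phi(\psi)$ and $\psi=\Psi(\phi)$.
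\end{ThmA}

Set $u=\sigma^2\log\phi$, $m=\phi\psi$ and $w=V(m)$. For $k\in\{\frac12,1,\frac32,\dots\}$ define $m^k$ and $w^k$ by
\[
m^\nh=\phi^\nh\psi^n,\qquad m^{n+1}=\phi^\nh\psi^{n+1},\qquad w^k=V(m^k).
\]
The maximum principle gives $\phi^\nh\le N$. If $m_0$ is bounded, it also gives $m,m^k\le N\|m_0\|_\infty/\epsilon$.

Let $S_t$ be the Neumann semigroup of $\nu\Delta$. For $t\ge\tau>0$, its kernel lies between two positive constants that depend on $\tau$. Since $\psi(t)\ge e^{-MT}S_t\psi(0)$,
\begin{equation}\label{low}
m\text{ has a positive lower bound on }[\tau,T]\times\Omega\text{ for each }\tau>0 .
\end{equation}

Let $W$ be the law of the reflected Brownian motion $(X_t)_{t\le T}$ with generator $\nu\Delta$ and uniform initial distribution. Along a path we write $v_t=v(t,X_t)$. For $0\le h\in L^2(\Omega)$ and bounded $v$, let
\[
\Pi[h,v]=h(X_0)\exp\Big(-\int_0^Tv_t\,dt\Big)\phi_T(X_T)\,W .
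\]
By the Markov property, reversibility and the Feynman--Kac formula, the marginal of $\Pi[h,v]$ at time $t$ has density $\phi_v(t)\psi_{h,v}(t)$, where
\[
\partial_t\phi_v+\nu\Delta\phi_v=v\phi_v,\quad\phi_v(T)=\phi_T,\qquad
\partial_t\psi_{h,v}-\nu\Delta\psi_{h,v}=-v\psi_{h,v},\quad\psi_{h,v}(0)=h .
\]
The first factor depends only on $v$ after time $t$. The second depends only on $h$ and on $v$ before time $t$. Define
\[
P=\Pi[\psi(0),w],\qquad Q^\nh=\Pi[\psi^{n+1}(0),w^\nh],\qquad Q^{n+1}=\Pi[\psi^{n+1}(0),w^{n+1}].
\]
These measures are equivalent, and the logarithms of their mutual densities are bounded. Both $P$ and $Q^\nh$ are probability measures with initial marginal $m_0$, and $P$ has marginals $m(t)$. If $Q=DP$, we write $\KL(P|Q)=\E_P[D-1-\log D]\ge0$.

\begin{Proposition}\label{control}
Let $\alpha=(u^\nh-u)/\sigma^2\ge0$. For every $t\in[0,T]$,
\begin{equation}\label{alpha}
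\int_\Omega m(t)\alpha(t)=\int_t^T\!\!\int_\Omega m\big(\nu|\nabla\alpha|^2+w-w^\nh\big).
\end{equation}
Moreover $\KL(P|Q^\nh)=\nu\iint m|\nabla\alpha|^2$.
\end{Proposition}

\begin{proof}
Suppose first that $\psi(0)$ is bounded. Then $\phi$, $\phi^\nh$ and $\psi$ are bounded elements of $\mathcal P$, and the first two are at least $\epsilon$. So the chain rule in $\mathcal P$ applies to $m\alpha=\psi\phi\log(\phi^\nh/\phi)$. The equations
\begin{gather*}
\partial_t\alpha+\nu\Delta\alpha+2\nu\nabla\log\phi\cdot\nabla\alpha=w^\nh-w-\nu|\nabla\alpha|^2,\\
\partial_tm-\nu\Delta m+2\nu\nabla\cdot(m\nabla\log\phi)=0,
\end{gather*}
together with $\alpha(T)=0$, give \eqref{alpha}. In general, keep $w$ fixed, replace $\psi$ by $\psi_{h,w}$ with $h=\min(\psi(0),j)$, and let $j\to\infty$, using monotone and dominated convergence.

The last assertion follows from \eqref{alpha} at $t=0$ and from
\begin{equation}\label{dens}
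\log\frac{dP}{dQ^\nh}=\alpha_0+\int_0^T(w^\nh-w)_t\,dt .
\end{equation}
\end{proof}

\section{Properties of one iteration}

Introduce the Bregman divergence
\[
B(\xi,\eta)=\int_\eta^\xi\big(V(s)-V(\eta)\big)\,ds\ge0 .
\]
It satisfies
\begin{equation}\label{three}
B(\xi,\eta)=B(\xi,\zeta)+B(\zeta,\eta)+(\xi-\zeta)\big(V(\zeta)-V(\eta)\big).
\end{equation}
We measure the error at stage $k$ by
\[
\cE^k=\KL(P|Q^k)+\iint B(m,m^k).
\]
All integrals of $B$ below are finite, because $B(\xi,\eta)\le M|\xi-\eta|$.

Fix $n$, write $Q=Q^\nh$, and let $q(t)$ be the marginals of $Q$. By Theorem A, the functions
\[
v^+=w^{n+1}-w^\nh,\qquad v^-=w^n-w^\nh
\]
are nonnegative. Hence the processes
\[
Z_t=\exp\Big(-\int_0^tv^+_s\,ds\Big),\qquad
Y_t=\frac{\phi^\nh(0,X_0)}{\phi^{n-\frac12}(0,X_0)}\exp\Big(-\int_0^tv^-_s\,ds\Big)
\]
are nonincreasing, with values in $(0,1]$. Here and below, statements about $v^-$ and $Y$ require $n\ge1$.

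Multiplying $Q$ by $Z_t$ changes the potential to $w^{n+1}$ before time $t$. Multiplying it by $Y_t$ changes the potential to $w^n$ before time $t$, and the initial weight to $\psi^n(0)$. Therefore $Z_TQ=Q^{n+1}$, $Y_TQ=Q^n$, and
\begin{equation}\label{marg}
\text{the marginals of $Z_tQ$ and $Y_tQ$ at time $t$ are $m^{n+1}(t)$ and $m^\nh(t)$, respectively.}
\end{equation}
In particular both are at most $q(t)$. Since $z\mapsto(1-\sqrt z)^2$ is convex, conditioning on $X_t$ gives
\begin{equation}\label{hell}
\int_\Omega\big(\sqrt q-\sqrt{m^{n+1}}\big)^2\le\E_Q\big(1-\sqrt{Z_t}\big)^2,\qquad
\int_\Omega\big(\sqrt q-\sqrt{m^\nh}\big)^2\le\E_Q\big(1-\sqrt{Y_t}\big)^2 .
\end{equation}

\begin{Proposition}\label{ident}
Let $G^n=\iint B(q,m^\nh)$. Then
\begin{align}
\cE^\nh&\le G^n,\label{gap}\\
\cE^\nh-\cE^{n+1}&=\iint B(m^{n+1},m^\nh),\label{decf}\\
\cE^n-\cE^\nh&=\iint B(m^\nh,m^n)+\E_Q[Y_0-1-\log Y_0]\qquad(n\ge1).\label{decb}
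\end{align}
\end{Proposition}

\begin{proof}
Since $P$ and $Q$ have the same initial marginal, \eqref{dens} gives
\[
\KL(P|Q)+\KL(Q|P)=\iint(q-m)(w-w^\nh).
\]
By \eqref{three}, $G^n=\cE^\nh+\KL(Q|P)+\iint B(q,m)$. This proves \eqref{gap}.

By \eqref{marg}, $\E_QZ_T=1-\iint m^{n+1}v^+$. Hence
\[
\KL(P|Q)-\KL(P|Z_TQ)=\iint(m^{n+1}-m)v^+ .
\]
By \eqref{three},
\[
B(m,m^\nh)-B(m,m^{n+1})=B(m^{n+1},m^\nh)+(m-m^{n+1})v^+ .
\]
Integrating and adding gives \eqref{decf}.

In the same way $\E_QY_T=\E_QY_0-\iint m^\nh v^-$. Also $\E_P\log Y_0=\E_Q\log Y_0$. Hence
\[
\KL(P|Y_TQ)-\KL(P|Q)=\E_Q[Y_0-1-\log Y_0]+\iint(m-m^\nh)v^- .
\]
Since $B(m,m^n)-B(m,m^\nh)=B(m^\nh,m^n)-(m-m^\nh)v^-$, we obtain \eqref{decb}.
\end{proof}

To compare $G^n$ with these two decrements we need two elementary lemmas.

\begin{Lem}\label{point}
Assume $(H_\lambda)$ and put $\Lambda=\lambda/\sigma^2$. For all $\xi,\eta\ge0$ and $0\le\zeta\le\xi$,
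\begin{align}
\xi\big(V(\xi)-V(\eta)\big)^2&\le2\Lambda B(\xi,\eta),\label{p1}\\
\sqrt{B(\xi,\eta)}&\le\sqrt{B(\zeta,\eta)}+\sqrt{2\Lambda}\,\big(\sqrt\xi-\sqrt\zeta\big).\label{p2}
\end{align}
\end{Lem}

\begin{proof}
Let $\xi>0$ and $j=|V(\xi)-V(\eta)|$. By $(H_\lambda)$, $|V(\xi)-V(s)|\le\Lambda|\xi-s|/\xi$ for every $s\ge0$. It follows that $|\xi-\eta|\ge j\xi/\Lambda$ and that $|V(s)-V(\eta)|\ge j-\Lambda|\xi-s|/\xi$. Integrate the last inequality over those $s$ between $\eta$ and $\xi$ with $|\xi-s|\le j\xi/\Lambda$. This gives $B(\xi,\eta)\ge j^2\xi/(2\Lambda)$, which is \eqref{p1}.

For $\delta>0$, \eqref{p1} shows that the derivative of $s\mapsto\sqrt{\delta+B(s,\eta)}$ is at most $\sqrt{\Lambda/(2s)}$. Integrate from $\zeta$ to $\xi$ and let $\delta\to0$.
\end{proof}

The next lemma is classical. Its second inequality amounts to computing the norm of the identity plus a positive multiple of the Volterra operator \cite{LT}.

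\begin{Lem}\label{poinc}
Let $\Lambda>0$, let $\theta\in(0,\frac\pi2)$ solve $\theta\tan\theta=\Lambda T$, and put $\omega=\theta/T$. For $y\in H^1(0,T)$,
\begin{align}
\Lambda^2\int_0^Ty^2&\le\tan^2\theta\,\Big(\int_0^Ty'^2+\Lambda y(0)^2\Big),\label{robin}\\
\Lambda^2\int_0^Ty^2+\Lambda y(T)^2&\le\tan^2\theta\int_0^Ty'^2\qquad\text{if }y(0)=0.\label{volt}
\end{align}
Equality holds in \eqref{volt} for $y=\sin\omega t$.
\end{Lem}

\begin{proof}
Note that $\Lambda=\omega\tan\theta$. If $p'+p^2=-\omega^2$, then
\[
0\le\int_0^T(y'-py)^2=\int_0^Ty'^2-\omega^2\int_0^Ty^2-\big[py^2\big]_0^T .
\]
For \eqref{robin} take $p=\omega\tan(\omega(T-t))$. For \eqref{volt} take $p=\omega\cot\omega t$. In that case $p(T)=\omega^2/\Lambda$, and the term at $0$ vanishes because $y(t)^2=o(t)$.
\end{proof}

\begin{Proposition}\label{contr}
Assume $(H_\lambda)$, and let $L=\lambda T/\sigma^2$ and $\rho=\rho(L)$. For all $k\in\{\frac12,1,\frac32,\dots\}$,
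\[
\cE^{k+\frac12}\le\rho\,\cE^k,\qquad \cE^k\le L\rho^{2k-1}.
\]
\end{Proposition}

\begin{proof}
Let $\Lambda=\lambda/\sigma^2$, and let $\theta$ be as in Lemma \ref{poinc}.

\step{Backward half-step}
Let $n\ge1$ and $y_t=1-\sqrt{Y_t}$, so that $y_t'=\frac12v^-_t\sqrt{Y_t}$. Inequality \eqref{p2} with $\zeta=\eta=m^\nh$, followed by \eqref{hell}, gives $G^n\le2\Lambda\,\E_Q\int_0^Ty^2$. Applying \eqref{robin} to each path, we get
\[
G^n\le\tan^2\theta\ \E_Q\Big[\frac2\Lambda\int_0^Ty'^2+2y_0^2\Big].
\]
By \eqref{marg} and \eqref{p1},
\[
\frac2\Lambda\,\E_Q\,y_t'^2=\frac1{2\Lambda}\int_\Omega m^\nh(v^-)^2\le\int_\Omega B(m^\nh,m^n).
\]
Since $0\le y_0<1$, we have $-\log Y_0=-2\log(1-y_0)\ge2y_0+y_0^2$. This says that $2y_0^2\le Y_0-1-\log Y_0$. Now \eqref{gap} and \eqref{decb} give
\[
\cE^\nh\le\tan^2\theta\,\big(\cE^n-\cE^\nh\big),
\]
that is, $\cE^\nh\le\sin^2\theta\ \cE^n$.

\step{Forward half-step}
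Let $n\ge0$. Define the deterministic function $y$ by $y(0)=0$ and
\[
y'(t)=\Big(\int_\Omega B(m^{n+1},m^\nh)(t)\Big)^{1/2}.
\]
Minkowski's inequality, \eqref{marg} and \eqref{p1} yield
\[
\big\|1-\sqrt{Z_t}\big\|_{L^2(Q)}\le\frac12\int_0^t\Big(\int_\Omega m^{n+1}(v^+)^2\Big)^{1/2}ds\le\sqrt{\frac\Lambda2}\;y(t).
\]
Apply \eqref{p2} with $(\xi,\zeta,\eta)=(q,m^{n+1},m^\nh)$, take norms in $L^2(\Omega)$, and use \eqref{hell}. This gives
\[
\Big(\int_\Omega B(q,m^\nh)(t)\Big)^{1/2}\le y'(t)+\Lambda y(t).
\]
By \eqref{volt},
\[
G^n\le\int_0^Ty'^2+\Lambda y(T)^2+\Lambda^2\int_0^Ty^2\le\frac1{\cos^2\theta}\int_0^Ty'^2 .
\]
With \eqref{gap} and \eqref{decf} we obtain $\cos^2\theta\ \cE^\nh\le\cE^\nh-\cE^{n+1}$, that is, $\cE^{n+1}\le\sin^2\theta\ \cE^\nh$.

\step{Initial error}
We have $m^{\frac12}=0$, and $(H_\lambda)$ gives $B(q,0)\le\Lambda q$. Hence $\cE^{\frac12}\le G^0\le\Lambda T=L$.
\end{proof}

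\section{The rate of the constructive scheme}

We use the relative errors
\[
a^n=\frac{\phi^\nh}\phi-1\ge0,\qquad b^n=1-\frac{\psi^n}\psi\in[0,1].
\]
By \eqref{low}, $b^n$ is defined for $t>0$.

\begin{Theorem}\label{main}
Assume $(H_\lambda)$, and let $L=\lambda T/\sigma^2$ and $\rho=\rho(L)$. For all $n\ge0$ and $t\in[0,T]$:
\begin{enumerate}
\item[(a)] $\displaystyle\frac12\iint m\,|\nabla u^\nh-\nabla u|^2\le\lambda T\rho^{2n}$;
\item[(b)] $\displaystyle0\le\int_\Omega(u^\nh-u)(t)\,m(t)\le\frac32\lambda T\rho^n$;
\item[(c)] $\|m^{n+1}(t)-m(t)\|_{L^1(\Omega)}\le\sqrt{8L}\,\rho^{n+\frac12}$;
\item[(d)] $\|b^{n+1}\|_\infty\le\|a^n\|_\infty\le C\rho^n$, where $C$ depends on the data but not on $n$. In particular,
\[
0\le u^\nh-u\le C\sigma^2\rho^n,\qquad|m^{n+1}-m|\le C\rho^n\,m .
\]
\end{enumerate}
\end{Theorem}

\begin{proof}
Part (a) follows from Propositions \ref{control} and \ref{contr}.

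\step{Value function}
Let $\alpha$ be as in Proposition \ref{control}, and let $\Sigma=\iint B(m,m^\nh)$. By the Cauchy--Schwarz inequality and \eqref{p1},
\[
\iint m|w-w^\nh|\le\sqrt{2L\Sigma}\le\rho^{-n}\Sigma+\tfrac12L\rho^n .
\]
Proposition \ref{control} then gives $\int_\Omega m(t)\alpha(t)\le\rho^{-n}\cE^\nh+\frac12L\rho^n\le\frac32L\rho^n$. This is (b).

\step{Density}
Write $Q^{n+1}=DP$. By \eqref{marg}, $m^{n+1}(t)$ is the marginal of a measure that has mass at most one and dominates $DP$. Since $(1-D)_+^2\le2(D-1-\log D)$,
\[
\|m^{n+1}(t)-m(t)\|_{L^1}\le2\int_\Omega(m-m^{n+1})_+\le2\,\E_P(1-D)_+\le2\sqrt{2\cE^{n+1}} .
\]
This gives (c).

\step{Uniform bounds}
By uniqueness, $\Psi(s\phi)=\psi/s$ for every constant $s>0$. Since $\Psi$ reverses order,
\begin{equation}\label{homog}
\psi^{n+1}\ge\frac{\psi}{1+\|a^n\|_\infty},\qquad\text{so that}\qquad\|b^{n+1}\|_\infty\le\|a^n\|_\infty .
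\end{equation}
The function $z=\phi^\nh-\phi\ge0$ vanishes at time $T$. Since $w^\nh\ge V(m(1-b^n))$, hypothesis $(H_\lambda)$ gives
\[
-\partial_tz-\nu\Delta z=-w^\nh z+(w-w^\nh)\phi\le\Lambda Nb^n,\qquad\Lambda=\lambda/\sigma^2 .
\]
Hence $z(t)\le\Lambda N\int_t^TS_{s-t}b^n(s)\,ds$. Split this integral at $s=t+\tau$. For $n\ge1$ we get
\[
\|a^n\|_\infty\le\frac{\Lambda N\tau}\epsilon\|a^{n-1}\|_\infty+C_\tau\int_\tau^T\!\!\int_\Omega b^n .
\]
Given $r>0$, we may choose $\tau$ with $\Lambda N\tau/\epsilon\le r/2$. By induction,
\begin{equation}\label{boot}
\text{if }\int_\tau^T\!\!\int_\Omega b^n=O(r^n)\text{ for every }\tau>0,\text{ then }\|a^n\|_\infty=O(r^n).
\end{equation}
Now $1-b^{n+1}=e^{-\alpha}m^{n+1}/m$, so $mb^{n+1}\le(m-m^{n+1})_++m\alpha$. By (b), (c) and \eqref{low}, the hypothesis of \eqref{boot} holds with $r=\rho$. The last assertions of (d) follow from $\alpha=\log(1+a^n)$ and $m^{n+1}/m=(1+a^n)(1-b^{n+1})$.
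\end{proof}

Hypothesis $(H_\lambda)$ is easy to check. If $f$ is $\lambda_0$-Lipschitz in $\log\xi$, it holds with $\lambda=\lambda_0+\|f\|_\infty$. Indeed, for $s\ge0$,
\[
\min(\|f\|_\infty,\lambda_0s)\le\lambda\frac{s}{1+s}\le\lambda(1-e^{-s}).
\]
If $f$ is $\ell$-Lipschitz in $\xi\in[0,R]$, then the truncation $f_R(x,\xi)=f(x,\min(\xi,R))$ satisfies $(H_{\ell R})$. For example, the coupling used in the experiments of \cite{G} has $\lambda=\frac12$.

When $R$ bounds all the $m^k$, the couplings $f$ and $f_R$ have the same iterates. So, for bounded $m_0$, Theorem \ref{main} covers every $f$ that is locally Lipschitz in $\xi\in[0,\infty)$, uniformly in $x$. Truncation also reaches couplings of arbitrary growth.

\begin{Proposition}\label{unb}
Let $m_0$ be bounded and $f(x,\xi)=f_0(x)-g(\xi)$. Assume that $f_0\le0$ is bounded and that $g:[0,\infty)\to[0,\infty)$ is nondecreasing and locally Lipschitz, possibly unbounded. There is $R$ such that the iterates for $f_R$ satisfy $m^k\le R$ for all $k$. They therefore solve \eqref{back}--\eqref{forw} for $f$ itself, their limit solves the system for $f$, and Theorems A and \ref{main} apply to them with any positive $\lambda\ge R\,\mathrm{Lip}(g|_{[0,R]})$.
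\end{Proposition}

\begin{proof}
Define
\[
z(t)=\|m_0\|_\infty e^{\|f_0\|_\infty t/\sigma^2},\qquad
\underline\phi(t)=\exp\Big(-\frac{\|u_T\|_\infty}{\sigma^2}-\int_t^T\frac{\|f_0\|_\infty+g(z(s))}{\sigma^2}\,ds\Big),\qquad
\overline\psi=\frac z{\underline\phi}.
\]
Then $\sigma^2\overline\psi{}'=-g(z)\overline\psi$. So $R=N\overline\psi(0)$ satisfies $z\le N\overline\psi\le R$.

The nonlinearities in \eqref{back} and \eqref{forw} are monotone in the unknown, so the comparison principle holds for each equation. Suppose that $\psi^n\le\overline\psi$, which is true for $n=0$. Then $-f_R(x,\underline\phi\psi^n)\le\|f_0\|_\infty+g(z)$. Thus $\underline\phi$ is a subsolution of \eqref{back}, and $\phi^\nh\ge\underline\phi$. In turn, $-f_R(x,\phi^\nh\overline\psi)\ge g(z)$ and $\overline\psi(0)\ge\psi^{n+1}(0)$. Thus $\overline\psi$ is a supersolution of \eqref{forw}, and $\psi^{n+1}\le\overline\psi$. By induction, $m^k\le N\overline\psi\le R$ for all $k$.
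\end{proof}

Proposition \ref{ident} does not use $(H_\lambda)$, and it still gives estimates when that hypothesis fails. In particular, the loss of mass observed in \cite[Proposition 6]{G} is a computable bound for the error.

\begin{Proposition}\label{modulus}
Do not assume $(H_\lambda)$. Let $\ell_n=1-\int_\Omega m^{n+1}(T)$, and for $s\in(0,1)$ let $\varpi(s)=\sup_{x,\xi}\big(V(x,\xi)-V(x,(1-s)\xi)\big)$. Then
\[
\cE^\nh\le(1+MT)\,\ell_n,\qquad
\cE^\nh\le MT\,e^{-sn/(1+MT)}+(1+MT)\,T\varpi(s).
\]
\end{Proposition}

\begin{proof}
By \eqref{marg}, $\ell_n=\iint m^{n+1}v^+$ and $\int_\Omega(q-m^{n+1})(t)\le\ell_n$. The first bound follows from \eqref{gap} and from $B(q,m^\nh)\le m^{n+1}v^++M(q-m^{n+1})$.

For $\eta\le\xi$ we have $B(\xi,\eta)\ge s\xi\,(V(\xi)-V(\eta)-\varpi(s))$. Indeed, if the right side is positive, then $\eta<(1-s)\xi$, and it suffices to integrate over $[(1-s)\xi,\xi]$. By \eqref{decf} and \eqref{decb},
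\[
\cE^\nh-\cE^{n+\frac32}\ge s\big(\ell_n-T\varpi(s)\big)\ge\frac s{1+MT}\,\cE^\nh-sT\varpi(s).
\]
Iterate this inequality, starting from $\cE^{\frac12}\le G^0\le MT$.
\end{proof}

\section{The asymptotic rate of a given game}

Theorem \ref{main} concerns a whole class of couplings. For a single game, the errors $a^n$ and $b^n$ are nonnegative, so they cannot avoid the slowest mode of the linearized iteration. This gives the exact rate.

In this section $m_0$ is bounded, and $R$ is an upper bound for $m$ and all the $m^k$. We assume:
\begin{equation}\tag{$D_\kappa$}
\begin{gathered}
\text{on $\Omega\times[0,R]$, the derivative $\partial_\xi f$ exists, is bounded,}\\
\text{is continuous in $\xi$ uniformly in $x$, and satisfies $\partial_\xi f\le-\kappa<0$.}
\end{gathered}
\end{equation}
Let $c=m\,\partial_\xi V(x,m)$. Let $\mathcal A$ and $\mathcal B$ be the Hilbert spaces of functions of $(t,x)$ with norms
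\[
\|\alpha\|_{\mathcal A}^2=\E_P\Big[\alpha_0^2+\int_0^Tc_t\alpha_t^2\,dt\Big],\qquad
\|\beta\|_{\mathcal B}^2=\E_P\int_0^Tc_t\beta_t^2\,dt .
\]
In $\mathcal A$, the value at time $0$ is a separate component. Define $K:\mathcal B\to\mathcal A$ by
\[
(K\beta)_t=\E_P\Big[\int_t^Te^{-\int_t^sc}\,c_s\beta_s\,ds\ \Big|\ X_t\Big].
\]

\begin{Theorem}\label{exact}
Let $m_0$ be bounded, assume $(D_\kappa)$, and let $\lambda_*=\|m\,\partial_\xi f(x,m)\|_\infty$. Then
\[
\lim_{n\to\infty}\|u^\nh-u\|_\infty^{1/n}=\|K\|^2,\qquad
\rho\Big(\frac{\kappa T}{\sigma^2}\Big)\le\|K\|^2\le\rho\Big(\frac{\lambda_*T}{\sigma^2}\Big).
\]
\end{Theorem}

\begin{proof}
After replacing $f$ by $f_R$, we may use Theorem \ref{main} and \eqref{boot}.

\step{Upper bound on $\|K\|$}
Let $\beta\in\mathcal B$. On each path put $y_t=\int_t^Te^{-\int_t^sc}c_s\beta_s\,ds$. Then $y_T=0$ and $c\beta=cy-y'$, so
\begin{equation}\label{energy}
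\int_0^Tc\beta^2=y_0^2+\int_0^Tcy^2+\int_0^T\frac{y'^2}c .
\end{equation}
Take $\Lambda=\lambda_*/\sigma^2$, so that $c\le\Lambda$, and use \eqref{volt} with time reversed:
\[
y_0^2+\int_0^Tcy^2\le\frac{\tan^2\theta}\Lambda\int_0^Ty'^2\le\tan^2\theta\int_0^T\frac{y'^2}c .
\]
Hence $y_0^2+\int_0^Tcy^2\le\sin^2\theta\int_0^Tc\beta^2$. Since $c_t$ is a function of $X_t$, Jensen's inequality gives $\|K\beta\|_{\mathcal A}^2\le\sin^2\theta\,\|\beta\|_{\mathcal B}^2$.

\step{Lower bound on $\|K\|$}
Now take $\Lambda=\kappa/\sigma^2$ in Lemma \ref{poinc}. We have $c\ge\Lambda m$, $\int_\Omega m=1$ and $|\Omega|=1$. Therefore, for $t>0$,
\[
\E_P\,c_t\ge\Lambda\int_\Omega m^2\ge\Lambda,\qquad\E_P\frac1{c_t}\le\frac1\Lambda .
\]
Let $y(t)=\sin(\omega(T-t))$ and $\beta=y-y'/c$. Then $\beta\in\mathcal B$ and $K\beta=y$. By \eqref{energy} and the equality case of \eqref{volt},
\[
\|\beta\|_{\mathcal B}^2-\|K\beta\|_{\mathcal A}^2\le\frac1\Lambda\int_0^Ty'^2
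=\cot^2\theta\,\Big(y(0)^2+\Lambda\int_0^Ty^2\Big)\le\cot^2\theta\,\|K\beta\|_{\mathcal A}^2 .
\]
So $\|K\|^2\ge\sin^2\theta$.

\step{Comparison with the linear iteration}
By Fubini's theorem, the adjoint of $K$ is
\[
(K^*\alpha)_t=\E_P\Big[e^{-\int_0^tc}\alpha_0+\int_0^te^{-\int_s^tc}\,c_s\alpha_s\,ds\ \Big|\ X_t\Big].
\]
Let $c^k$ be $m$ times the mean value of $\partial_\xi V$ between $m$ and $m^k$, so that $w^k-w=c^k(m^k/m-1)$. Put
\[
\gamma=(1+a^n)\,c^\nh,\qquad\tilde\gamma=(1-b^{n+1})\,c^{n+1}.
\]
Subtracting the equations for the iterates and for the limit, we find
\begin{align*}
(-\partial_t-\nu\Delta+w+\gamma)(\phi a^n)&=\gamma(1+a^n)\,b^n\phi,\\
(\partial_t-\nu\Delta+w+\tilde\gamma)(\psi b^{n+1})&=\tilde\gamma(1-b^{n+1})\,a^n\psi .
\end{align*}
The final value of $\phi a^n$ is $0$. The initial value of $\psi b^{n+1}=\psi-\psi^{n+1}$ is that of $\psi a^n/(1+a^n)$. The Feynman--Kac formula and the definition of $P$ give
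\begin{align*}
a^n_t&=\E_P\Big[\int_t^Te^{-\int_t^s\gamma}\,\gamma_s(1+a^n_s)\,b^n_s\,ds\ \Big|\ X_t\Big],\\
b^{n+1}_t&=\E_P\Big[e^{-\int_0^t\tilde\gamma}\frac{a^n_0}{1+a^n_0}+\int_0^te^{-\int_s^t\tilde\gamma}\,\tilde\gamma_s(1-b^{n+1}_s)\,a^n_s\,ds\ \Big|\ X_t\Big].
\end{align*}
By $(D_\kappa)$ and \eqref{homog}, the functions $c^k/c$, $1+a^n$ and $1-b^{n+1}$ lie between positive constants. By Theorem \ref{main}(d) they tend to $1$ uniformly. Moreover $c$ is bounded and all the integrands are nonnegative. Hence there are finite numbers $\delta_n\to0$ such that, with $\mathcal T=K^*K$,
\[
e^{-\delta_n}\mathcal Tb^n\le b^{n+1}\le e^{\delta_n}\mathcal Tb^n .
\]
Since $\mathcal T$ preserves order and $b^0=1$, we get $e^{-o(n)}\mathcal T^n1\le b^n\le e^{o(n)}\mathcal T^n1$.

\step{Conclusion}
The operator $\mathcal T$ is self-adjoint and nonnegative on $\mathcal B$, with norm $\|K\|^2$. Let $\beta$ be bounded with $\|\beta\|_{\mathcal B}=1$. The spectral theorem and the inequality $|\mathcal T^n\beta|\le\|\beta\|_\infty\mathcal T^n1$ give
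\[
\|K\beta\|_{\mathcal A}^{2n}\le\langle\beta,\mathcal T^n\beta\rangle_{\mathcal B}\le\|\beta\|_\infty\|\mathcal T^n1\|_{\mathcal B}.
\]
Bounded functions are dense in $\mathcal B$. So $\|\mathcal T^n1\|_{\mathcal B}^{1/n}$ tends to $\|K\|^2$, and so does $\|b^n\|_{\mathcal B}^{1/n}$.

By \eqref{homog}, $\liminf\|a^n\|_\infty^{1/n}\ge\|K\|^2$. By \eqref{low}, the weight $cm$ has a positive lower bound for $t\ge\tau$, so \eqref{boot} applies with every $r>\|K\|^2$. Thus $\|a^n\|_\infty^{1/n}\to\|K\|^2$. Since $u^\nh-u=\sigma^2\log(1+a^n)$, the proof is complete.
\end{proof}

For example, Proposition \ref{unb} allows us to take $f=f_0(x)-\kappa\xi$. The asymptotic rate is then at least $1-\big(\pi\sigma^2/(2\kappa T)\big)^2$, whatever the bounded data $f_0\le0$, $u_T$ and $m_0$.

\section{The numerical scheme}

As in \cite[Section 4]{G}, let $d=1$, $t_i=i\Delta t$ and $x_j=j\Delta x$, where $\Delta t=T/I$, $\Delta x=1/J$, $I\ge1$ and $J\ge2$. Define
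\[
(A\chi)_j=-\nu\,\frac{\chi_{j+1}-2\chi_j+\chi_{j-1}}{\Delta x^2},\qquad\chi_{-1}=\chi_0,\quad\chi_{J+1}=\chi_J .
\]
For space-time arrays we display only the time index. The arrays $\chi=\widehat\Phi(\eta)$ and $\eta=\widehat\Psi(\chi)$ are defined, respectively, by
\begin{align*}
\frac{\chi_i-\chi_{i+1}}{\Delta t}+A\chi_i+V(\chi_i\eta_i)\chi_i&=0,&\chi_I&=\phi_T,\\
\frac{\eta_{i+1}-\eta_i}{\Delta t}+A\eta_{i+1}+V(\chi_{i+1}\eta_{i+1})\eta_{i+1}&=0,&\eta_0&=m_0/\chi_0 .
\end{align*}
The scheme is $\widehat\psi^0=0$, $\widehat\phi^\nh=\widehat\Phi(\widehat\psi^n)$, $\widehat\psi^{n+1}=\widehat\Psi(\widehat\phi^\nh)$.

By \cite[Propositions 7--10]{G}, $\widehat\Phi$ is well defined on arrays $\eta\ge0$ and satisfies $\widehat\Phi\ge\epsilon$, $\widehat\Psi$ is well defined on arrays $\chi\ge\epsilon$ and satisfies $\widehat\Psi\ge0$, and both maps reverse order. The discrete maximum principle gives $\widehat\Phi\le N$ and $\widehat\Psi\le\|m_0\|_\infty/\epsilon$.

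\begin{Theorem}\label{disc}
Let $d=1$ and assume $(H_\lambda)$. Suppose that the even $2$-periodic extensions in $x$ of $u_T$ and $m_0$ are $C^\infty$ on $\mathbb R$, and that the extension of $f$ is $C^\infty$ on $\mathbb R\times[0,N\|m_0\|_\infty/\epsilon]$. Then there is $C$ such that, for all $n$, $I$ and $J$,
\[
\max_{i,j}\Big(\big|\widehat\phi^\nh_{i,j}-\phi(t_i,x_j)\big|+\big|\widehat\psi^{n+1}_{i,j}-\psi(t_i,x_j)\big|\Big)
\le C\Big(\rho\big(\lambda T/\sigma^2\big)^n+\Delta t+\Delta x\Big).
\]
\end{Theorem}

\begin{proof}
Let $h=\Delta t+\Delta x$, $\Lambda=\lambda/\sigma^2$ and $F=\widehat\Phi\circ\widehat\Psi$. Constants below do not depend on $n$, $I$ or $J$.

\step{Stability}
On arrays with values in $[\epsilon,N]$ we use Thompson's metric $\mathrm d(\chi,\chi')=\max|\log(\chi/\chi')|$, the usual tool for monotone subhomogeneous maps \cite{T}.

Suppose that $\chi'\le s\chi$ with $s\ge1$, and let $\eta=\widehat\Psi(\chi)$. Then $\widehat\Psi(\chi')\ge\widehat\Psi(s\chi)=\eta/s$, so $F\chi'\le\widehat\Phi(\eta/s)$. The array $sF\chi$ satisfies the same difference equations as $\widehat\Phi(\eta/s)$, with final value $s\phi_T$. Hence $z=sF\chi-\widehat\Phi(\eta/s)$ solves
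\[
(1+\Delta t\,A+\Delta t\,\gamma_i)z_i=z_{i+1},\qquad z_I=(s-1)\phi_T .
\]
Here the entries of the diagonal matrix $\gamma_i$ are values of $V$ or difference quotients of $\xi\mapsto\xi V(\xi)$. By $(H_\lambda)$ they lie in $[0,M+\Lambda]$. The matrix on the left has a nonnegative inverse, and $A1=0$. Therefore
\[
z\ge(s-1)e^{-(M+\Lambda)T}\min\phi_T\ge\vartheta(s-1)F\chi,\qquad
\vartheta=\frac{e^{-(M+\Lambda)T}\min\phi_T}N\in(0,1).
\]
It follows that $F\chi'\le(\vartheta+(1-\vartheta)s)F\chi$.

The function $D\mapsto\log(\vartheta+(1-\vartheta)e^D)$ is convex, vanishes at $0$, and is less than $D$ for $D>0$. Since $\mathrm d\le\log(N/\epsilon)$, there is a constant $\mu<1$ such that
\begin{equation}\label{thompson}
\mathrm d(F\chi,F\chi')\le\mu\,\mathrm d(\chi,\chi').
\end{equation}

\step{Regularity of the iterates}
After reflection, $\phi^\nh$ and $\psi^{n+1}$ solve periodic heat equations with uniformly bounded right-hand sides. So the $\phi^\nh$ are bounded in a parabolic H\"older space. The initial data $m_0/\phi^\nh(0)$, and then the $\psi^{n+1}$, are bounded in the corresponding H\"older spaces.

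If both families are bounded in $C^{s/2,s}$ for a noninteger $s>0$, then so are the right-hand sides. Schauder estimates \cite[Chapter IV]{LSU}, applied first to $\phi^\nh$ and then to $\psi^{n+1}$, bound both families in $C^{1+s/2,2+s}$. Thus every derivative is bounded uniformly in $n$, and $\phi$ and $\psi$ are smooth.

\step{Consistency}
Let a tilde denote restriction to the grid. By Taylor's formula, the truncation errors of $\tilde\phi^\nh$ and $\tilde\psi^{n+1}$ are $O(h)$ at interior nodes. By the Neumann condition they are $O(1)$ at $j=0$ and $j=J$.

The vector $p_j=\Delta x\,(x_j-\frac12)^2$ satisfies $Ap=-2\nu\Delta x$ at interior nodes and $Ap=\nu(1-\Delta x)\ge\nu/2$ at the two end nodes. The difference $\widehat\Psi(\tilde\phi^\nh)-\tilde\psi^{n+1}$ vanishes at $i=0$. It solves a linear implicit scheme with a nonnegative potential, whose source is, up to sign, the truncation error. Comparing it with $\pm(C_1p_j+C_2ht_i)$, for $C_1$ and then $C_2$ large, gives
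\begin{equation}\label{cons}
\big|\widehat\Psi(\tilde\phi^\nh)-\tilde\psi^{n+1}\big|\le Ch .
\end{equation}
The same argument applies backward in time to $F\tilde\phi^\nh-\tilde\phi^{n+\frac32}$. There is an additional source term, which is $O(h)$ by \eqref{cons} and the Lipschitz continuity of $f$. It also applies to $\widehat\phi^{\frac12}-\tilde\phi^{\frac12}$. All the arrays being compared take values in $[\epsilon,N]$, so
\[
\mathrm d\big(F\tilde\phi^\nh,\tilde\phi^{n+\frac32}\big)\le Ch,\qquad
\mathrm d\big(\widehat\phi^{\frac12},\tilde\phi^{\frac12}\big)\le Ch .
\]

\step{Conclusion}
By \eqref{thompson} and induction, $\mathrm d(\widehat\phi^\nh,\tilde\phi^\nh)\le C'h$ for every $n$, where $C'=C/(1-\mu)$. By monotonicity and homogeneity of $\widehat\Psi$, the array $\widehat\psi^{n+1}$ lies between $e^{-C'h}\widehat\Psi(\tilde\phi^\nh)$ and $e^{C'h}\widehat\Psi(\tilde\phi^\nh)$. With \eqref{cons}, both discrete iterates are within $O(h)$ of the continuous ones, uniformly in $n$. Theorem \ref{main}(d) completes the proof.
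\end{proof}

\section{Examples}

Take $m_0=1$, $u_T=0$ and
\begin{equation}\label{ex}
f(x,\xi)=g\big((1-\xi)_+\big)-g(1),
\end{equation}
where $g$ is continuous and strictly increasing on $[0,1]$, with $g(0)=0$. By uniqueness in Theorem A, the iterates do not depend on $x$. Hence $m=q=1$. By \eqref{marg}, each $m^k$ is at most $1$ and nonincreasing in $t$. Put $e_n=u^\nh(0)-u(0)$.

\begin{Theorem}\label{sharp}
Let $T,\sigma>0$ and $d\ge1$ be arbitrary, and consider the game \eqref{ex}.
\begin{enumerate}
\item[(i)] Let $g(s)=\lambda s$, so that $f=-\lambda\min(\xi,1)$ satisfies $(H_\lambda)$. With $\rho=\rho(\lambda T/\sigma^2)$, for all $n\ge0$,
\[
e_n\ge\sigma^2\rho^{n+1},\qquad m(T)-m^{n+1}(T)\ge\sqrt{1-\rho}\;\rho^{n+1}.
\]
Hence $\rho$ cannot be replaced by a smaller number in Theorem \ref{main}(b), (c) or (d), whatever the multiplicative constant.
\item[(ii)] If $g(s)/s\to\infty$ as $s\to0$, then $e_n>0$ for all $n$ and $e_{n+1}/e_n\to1$. In particular, H\"older continuity of $f$ with an exponent less than one does not imply geometric convergence.
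\end{enumerate}
\end{Theorem}

\begin{proof}
(i) Let $\Lambda=\lambda/\sigma^2$, and let $\theta,\omega$ be as in Lemma \ref{poinc}. Put $z^n=1-\phi/\phi^\nh$. The scheme reduces to $(\log\phi^\nh)'=\Lambda m^\nh$ and $(\log\psi^{n+1})'=-\Lambda m^{n+1}$. These equations become
\begin{align*}
-(z^n)'+\Lambda z^n&=\Lambda b^n,&z^n(T)&=0,\\
(b^{n+1})'&=-\Lambda m^{n+1}(b^{n+1}-z^n),&b^{n+1}(0)&=z^n(0).
\end{align*}
Since $m^{n+1}=(1-b^{n+1})/(1-z^n)\le1$, we have $b^{n+1}\ge z^n$. Therefore
\[
(b^{n+1})'+\Lambda b^{n+1}\ge\Lambda z^n .
\]
Let $\beta(t)=\cos\omega t$ and $\zeta(t)=\sin\theta\,\sin(\theta-\omega t)$. Using $\Lambda=\omega\tan\theta$, one checks that
\[
-\zeta'+\Lambda\zeta=\Lambda\beta,\quad\zeta(T)=0,\qquad
\rho(\beta'+\Lambda\beta)=\Lambda\zeta,\quad\rho\beta(0)=\zeta(0).
\]
By comparison, $b^n\ge\rho^n\beta$ implies $z^n\ge\rho^n\zeta$, which implies $b^{n+1}\ge\rho^{n+1}\beta$. Since $b^0=1\ge\beta$, these inequalities hold for all $n$. It remains to note that
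\[
e_n=-\sigma^2\log(1-z^n(0))\ge\sigma^2\rho^{n+1},\qquad
1-m^{n+1}(T)=b^{n+1}(T)\ge\rho^{n+1}\cos\theta .
\]

(ii) Integrating \eqref{back} gives $e_n=\int_0^Tg(1-m^\nh)\,dt$. In particular $e_0=Tg(1)>0$. For $n\ge1$, since $m^\nh$ is nonincreasing in $t$,
\[
e_n\ge Tg(s_n),\qquad s_n=1-m^\nh(0)=1-e^{-(e_{n-1}-e_n)/\sigma^2}.
\]
If $e_n=0$, then $s_n=0$ and so $e_{n-1}=0$. Hence all the $e_n$ are positive. The sequence $(e_n)$ is nonincreasing and therefore converges, so $s_n\to0$. If $s_n=0$, then $e_{n-1}=e_n$. Otherwise
\[
0\le\frac{e_{n-1}-e_n}{e_n}\le\frac{-\sigma^2\log(1-s_n)}{Tg(s_n)},
\]
and the right side tends to $0$ as $s_n\to0$.
\end{proof}

\end{document}
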